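# Bounded Regret for Multi-Channel Opportunistic Access over Any Number of Unknown Homogeneous Markovian Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—A secondary user senses one of $N$ independent two-state Markov channels in each slot. The channels share a transition matrix that the user does not know. Dai, Gai and Krishnamachari obtained $\mathcal O(\log n)$ regret against the optimal model-aware policy when $N\le3$ or the channels are positively correlated, and they conjectured that this order is best possible. We give a policy whose regret is bounded by a constant in all of those cases, which refutes the conjecture. The same policy handles the remaining case, four or more negatively correlated channels, where no explicit optimal policy is known and myopic sensing can have linear regret. For every $N$, its regret against the true optimum is bounded for almost every transition matrix, and is $o(\sqrt n)$ for every transition matrix with positive entries.**

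***Index Terms*—Restless Multi-Armed Bandit; Bounded Regret; Online Learning**

## I. Introduction

In opportunistic spectrum access, a secondary user picks one channel per slot and transmits if that channel is free. Each choice yields a reward and also refreshes the user's information about one channel, while the others evolve unseen. This is a restless multi-armed bandit (RMAB). We study its *strict regret*, the loss against the best policy that knows the channel statistics.

Bayesian Homogeneous Case: When the common transition matrix is known, the myopic policy depends only on the sign of the correlation [2]. It is optimal under positive correlation, and for at most three channels. A finite-horizon example shows that it can fail for four negatively correlated channels [3].

Non-Bayesian Non-Homogeneous Case: For general unknown chains, Ortner *et al.* [4] achieve $\tilde{\mathcal O}(\sqrt n)$ strict regret. Tekin and Liu [5] reach logarithmic or near-logarithmic strict regret under additional assumptions on the instance. Barak *et al.* [6] recently proved logarithmic regret under a gap condition, measured against the myopic policy.

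Non-Bayesian Homogeneous Case: Filippi *et al.* [7] obtain logarithmic regret for a known horizon when the parameter lies inside one of finitely many known policy zones. Dai *et al.* [8] obtain near-logarithmic regret by treating the two myopic rules as arms. The closest work is that of Dai, Gai and Krishnamachari [1]. Their Theorem 1 bounds the regret of the policy CSE by $C_1\ln n+C_0$ when $N\le3$ or $p_{11}\ge p_{01}$. On identical channels all three methods learn a myopic rule, so they reach the optimum only where that rule does.

Bounded regret is known to be possible in finite-armed bandits in which the best arm reveals the unknown parameter [9], [10], and we borrow this principle. Two obstacles arise here. We must show that optimal sensing reveals the parameter without knowing what optimal sensing is. There are also infinitely many information states, so no minimum gap between actions is available.

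Contribution:

- Under the hypothesis of [1], we reduce the regret from $\mathcal O(\log n)$ to $\mathcal O(1)$.
- Without that hypothesis, we prove $\mathcal O(1)$ regret for almost every matrix and $o(\sqrt n)$ regret for every positive matrix. No gap or identifiability condition is assumed.
- We show that the myopic policy has linear regret on an open set of matrices for each $N\ge4$. The previous result therefore cannot be obtained by learning a myopic rule.
- We show that the conjectured $\Omega(\log n)$ bound does hold after averaging over the matrix.

## II. System Model

This section fixes the notation and recalls the myopic policy.

### A. Two-State RMAB Problem

There are $N\ge2$ independent arms. Each is a Markov chain on $\{0,1\}$ with the same unknown matrix $\mathbf P=(p_{xy})$. As in the bound of [1], all entries are positive. Write
$$\theta=(p_{01},p_{11})\in\Theta=(0,1)^2,\qquad \lambda=p_{11}-p_{01},\qquad \omega=\frac{p_{01}}{1-\lambda}.$$
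In slot $t$ the user senses arm $a_t$ and receives its state $Y_t$ as reward. The initial belief vector $\Omega(1)$ is fixed and arbitrary. Let $V_n(\theta)$ be the largest expected reward in $n$ slots for a policy that knows $\theta$, $\Omega(1)$ and $n$. The regret is
$$r(\theta,n)=V_n(\theta)-\mathbb E\sum_{t=1}^nY_t .$$

An arm has *type* $u=(y,k)$ if it was last seen in state $y$, exactly $k\ge1$ slots ago. We call $k$ the *lag*. Given the past, such an arm is in state 1 with probability
$$q_u(\theta)=\mathbf P^k(y,1)=\omega+(y-\omega)\lambda^k. \tag{1}$$
Each $q_u$ is a polynomial on $[0,1]^2$ with values between $p_{01}$ and $p_{11}$. On compact subsets of $\Theta$, its first two derivatives are bounded uniformly in $u$. Every finite string of outcomes has positive probability once all arms have been sensed.

### B. Myopic Policy

The myopic policy senses an arm with the largest belief. By (1), it can keep the arms in a list, sense the head, and update the list as follows [2].

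- If $\lambda>0$, the list is unchanged after a 1, and the head moves to the end after a 0.
- If $\lambda<0$, the list is reversed after a 1. After a 0, the head stays and the rest is reversed.

*Proposition 1:* If $N\le3$ or $\lambda\ge0$, the myopic policy maximizes the expected total reward for every finite horizon and every initial belief vector.

*Proof:* See [2], [3]. □

*Proposition 2:* For each $N\ge4$ there is a nonempty open subset of $\Theta$ on which the myopic policy has regret $\Omega(n)$.

Proposition 2 is proved in Section V and is not needed for the upper bounds.

## III. Sensing Policy for Two-State RMAB

The policy estimates $\theta$ from the observations made while exploiting, and then plans as if the estimate were exact.

We first describe the estimate. Let $u_t$ be the type sensed in slot $t$, and let $(e_u)$ be an orthonormal basis indexed by types. For an interval $J$ of slots, put
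$$Z_J(\vartheta)=\sum_{t\in J}\big(Y_t-q_{u_t}(\vartheta)\big)e_{u_t},\qquad \vartheta\in[0,1]^2 .$$
The estimate minimizes $\|Z_J\|$, so observations at all lags are used.

Planning needs some care. An optimal policy may have several recurrent classes, and then its relative values need not be continuous in $\theta$. We avoid this by restricting the arms and penalizing finitely many states.

For $d\le N$, let $\mathcal S_d$ be the set of $d$-tuples of types, and let $|s|$ be the largest lag in $s\in\mathcal S_d$. There are $(2k)^d$ states with $|s|\le k$. List the states as $\sigma_1,\sigma_2,\dots$ in nondecreasing order of $|s|$. For $i\ge0$, *model $(d,i)$* uses only the first $d$ arms and has reward
$$\rho_\theta(s,a)=q_{s_a}(\theta)-\mathbb I\big\{s\in\{\sigma_1,\dots,\sigma_i\}\big\}.$$
Let $g_{d,i}(\theta)$ be its optimal average reward, and put $g=g_{N,0}$. Then $g_{d,i}\le g$, and $g_{d,i}$ is nonincreasing in $i$.

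Write $P_\theta f(s,a)$ for the expectation of $f$ at the next state. Lemma 1 below provides a bounded solution $h_\theta$ of
$$g_{d,i}(\theta)+h_\theta(s)=\max_{a\le d}\{\rho_\theta(s,a)+P_\theta h_\theta(s,a)\}. \tag{2}$$
The *gap* $\Delta(s,a;\theta)\ge0$ is the left side minus the term for action $a$. A deterministic stationary policy is *greedy at $\theta$* if all its actions have zero gap. In each model we fix one such policy $\pi_\theta$.

**Algorithm 1** Certainty Equivalence with Regeneration (CER)

1. Sense every arm once.
2. For epochs $j=1,2,\dots$, perform steps 3–6.
3. If $j>1$, let $\vartheta_j$ minimize $\|Z_{J_{j-1}}\|$ on $[0,1]^2$. *Accept* it if every $\vartheta$ with $\|Z_{J_{j-1}}(\vartheta)\|\le3^j$ satisfies $|\vartheta-\vartheta_j|\le2^{-j}$.
4. If no estimate was accepted, *probe*: sense arm 1 for $4^j$ slots, and let $\vartheta_j$ minimize $\|Z\|$ for those slots.
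5. If $N\le3$, or $\lambda(\vartheta_j)\ge0$, or $\vartheta_j\notin\Theta$, select the myopic policy for $\vartheta_j$. Otherwise select $\pi_{\vartheta_j}$ in model $(d,i)$, where
   - $d$ is the least integer with $g_{d,0}(\vartheta_j)\ge g(\vartheta_j)-1/j$;
   - $i$ is the largest integer in $[0,j]$ with $g_{d,i}(\vartheta_j)\ge g(\vartheta_j)-1/j$.
6. Run the selected policy for $8^j$ slots, and call this interval $J_j$.

*Remark 1:* CER is given only $N$. Outside the myopic branch it solves a planning problem exactly, and we make no claim about the computational cost of that step.

## IV. Regret Analysis

The main result is the following.

*Theorem 1:* For every $N\ge2$, the regret of CER satisfies:

(a) $\sup_n r(\theta,n)<\infty$ for every $\theta\in\Theta$ such that $N\le3$ or $p_{11}\ge p_{01}$;

(b) $\sup_n r(\theta,n)<\infty$ for Lebesgue-almost every $\theta\in\Theta$;

(c) $r(\theta,n)=o(\sqrt n)$ for every $\theta\in\Theta$.

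The proof uses two facts and seven lemmas. Lemmas 1–4 control the loss caused by an inexact estimate. Lemmas 5–7 show that exploitation alone gives accurate estimates. The letters $C$ and $c$ denote positive constants that may change from line to line. They never depend on time or on the state. We write $\delta_v^2f(z)=f(z+v)-2f(z)+f(z-v)$.

*Fact 1* [11, Theorem 3.5]: Let $(M_t)$ be a martingale in a separable Hilbert space, with $M_0=0$ and increments of norm at most 1. Then $\mathbb P\{\|M_m\|\ge x\}\le2e^{-x^2/(2m)}$.

At the true $\theta$, this applies to $Z_J(\theta)$ conditionally on the history before $J$.

*Fact 2* (Hardy–Littlewood) [12, Theorem 7.4]: If $\nu$ is a finite positive measure on $\mathbb R$, the set of $z$ with $\sup_{x>0}\nu([z-x,z+x])/(2x)>M$ has length at most $3\nu(\mathbb R)/M$.

*Lemma 1:* In each model, (2) has a solution whose span $\sup h_\theta-\inf h_\theta$ is bounded on compact subsets of $\Theta$. The function $g_{d,i}$ is locally Lipschitz. When $i=0$, the solution has two further properties.

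- If $d\le3$ or $\lambda\ge0$, every myopic action has zero gap.
- If $\lambda\ge0$, then $h_\theta(s)$ is nondecreasing in the beliefs $q_{s_1},\dots,q_{s_d}$.

*Proof:* We use the standard vanishing-discount method. Let $v_\beta$ be the optimal value with discount factor $\beta$. Let $K$ be the largest lag in a penalized state, with $K=0$ if there is none.

A user in state $s'$ can simulate a copy of the system started at $s$ and take the copy's optimal actions. Using private randomness, it couples each simulated outcome maximally with the real one. Each sensing gives a mismatch with probability at most $|\lambda|$. After one match on an arm, that arm never mismatches again. The expected number of mismatches is therefore at most $d/(1-|\lambda|)$.

After the first $K$ slots, the real state can be both penalized and different from the simulated state only within $K$ slots of a mismatch. Hence
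$$v_\beta(s)-v_\beta(s')\le K+\frac{(K+1)d}{1-|\lambda|}.$$
Along a diagonal subsequence $\beta\uparrow1$, the quantities $(1-\beta)v_\beta(\sigma_1)$ and $v_\beta(s)-v_\beta(\sigma_1)$ converge to a solution of (2). Summing (2) over time shows that its constant is the optimal average reward.

By (2) at $\vartheta$, the policy $\pi_\vartheta$ earns at least
$$g_{d,i}(\vartheta)-(1+\operatorname{span}h_\vartheta)\sup_u|q_u(\vartheta)-q_u(\theta)|$$
on average under $\theta$. This gives the Lipschitz property.

A discounted reward is a mixture of finite-horizon totals. So Proposition 1 makes myopic actions optimal for every $\beta$, and this passes to the limit. If $\lambda\ge0$, the belief update is nondecreasing and $p_{11}\ge p_{01}$. Value iteration on belief vectors then preserves monotonicity, which also passes to the limit. □

Revealing all arm states after a slot can only help the user. Together with (2), this shows that every policy earns at most $mg(\theta)+C$ in expectation over any $m$ consecutive slots. Conversely, one can sense every arm once and then play greedily. Thus, uniformly on compact subsets of $\Theta$,
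$$|V_n(\theta)-ng(\theta)|\le C. \tag{3}$$

*Lemma 2:* Given $\theta$, let $d$ be the least integer with $g_{d,0}(\theta)=g(\theta)$. Then there is an $i\ge0$ with
$$g(\theta)=g_{d,i}(\theta)>g_{d,i+1}(\theta). \tag{4}$$

*Proof:* It suffices to show that $g_{d,i}(\theta)<g(\theta)$ for some $i$. Put $g'=g_{d-1,0}(\theta)$, with $g'=0$ if $d=1$. Then $0\le g'<g(\theta)$. Penalize all states with $|s|\le2L$, take any policy, and cut time into blocks of $L$ slots.

If a block senses all $d$ arms, every slot of the next block is penalized. Charge these penalties to the former block, whose net reward is then at most 0. This settles the case $d=1$.

For $d\ge2$ and each arm $a$, let $M_a$ be the sum of $Y_t-g'$ over the slots of the block that precede its first use of $a$. Apply (2) to the other $d-1$ arms. It bounds $M_a$ by a constant plus a stopped martingale with bounded increments. So $\mathbb E(M_a)^+\le C\sqrt L$, with $C$ independent of $L$.

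A block that misses arm $a$ earns $Lg'+M_a$. Every block therefore has net reward at most $Lg'+\sum_a(M_a)^+$. It follows that $g_{d,i}(\theta)\le g'+C/\sqrt L$, which is below $g(\theta)$ for large $L$. □

*Lemma 3:* Fix a model $(d,i)$ and put $s_*=\sigma_{i+1}$. Every point of the open set $\{g_{d,i}>g_{d,i+1}\}$ lies in an open axis-parallel square $I$, with closure in $\Theta$, on which the following hold.

(i) Let $\theta,\vartheta\in I$. Under $\theta$, start in any state, take any action, and then follow a policy greedy at $\vartheta$. The first time $\tau\ge1$ at which the state is $s_*$ satisfies $\mathbb P\{\tau>t\}\le Ce^{-ct}$.

(ii) For all $s$ and $a$, we have $\Delta(s,a;\cdot)=\varphi_s-\psi_{s,a}$, where $\varphi_s$ and $\psi_{s,a}$ are convex and $C$-Lipschitz on $I$.

*Proof:* Choose $I$ so that $g_{d,i}-g_{d,i+1}\ge2\gamma>0$ on it. Let $f=h'_\vartheta-h_\vartheta$, where $h'$ belongs to model $(d,i+1)$. The two models have the same rewards outside $s_*$. For $s\ne s_*$ and an action $a$ greedy at $\vartheta$, subtracting their equations gives
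$$P_\vartheta f(s,a)\le f(s)-2\gamma .$$
The span of $f$ is uniformly bounded. After shrinking $I$, we therefore have $P_\theta f(s,a)\le f(s)-\gamma$. Hence $\mathbb E\tau\le C$ from every state, and iterating Markov's inequality gives (i).

For (ii), abbreviate $\bar g=g_{d,i}$. Start at $s$ at time 0, take action $a$, and then follow $\pi_\vartheta$. Define
$$A(\theta)=\mathbb E_\theta\sum_{t<\tau}\rho_\theta(s_t,a_t),\qquad T(\theta)=\mathbb E_\theta\tau\ge1 .$$
Both are sums over outcome strings. The probability of a string of length $t$ is a product of $t$ factors $q_u$ or $1-q_u$, each bounded away from zero. Its first two derivatives are thus at most $Ct^2$ times the probability itself. By (i), $A$ and $T$ have $C^2$ norms on $I$ bounded uniformly in $(s,a,\vartheta)$.

Normalize $h_\theta(s_*)=0$ and put $Q(s,a;\theta)=h_\theta(s)-\Delta(s,a;\theta)$. Optional stopping in (2) gives
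$$A(\theta)-\bar g(\theta)T(\theta)=h_\theta(s)-\mathbb E_\theta\sum_{t<\tau}\Delta(s_t,a_t;\theta)\le Q(s,a;\theta),$$
with equality for $\vartheta=\theta$. Consequently
$$Q(s,a;\cdot)=\max_{\vartheta\in I}\,(A-\bar gT).$$
At $s=s_*$ we have $\max_aQ=0$, so $\bar g=\max_{a,\vartheta}A/T$. Thus $\bar g$ is Lipschitz and $\delta_v^2\bar g\ge-C|v|^2$.

Let $K$ be a common upper bound for the functions $T$, and put $w=K-T\ge0$. Then
$$\delta_v^2(w\bar g)(z)=w(z)\delta_v^2\bar g(z)+\bar g(z)\delta_v^2w(z)+\sum_{\pm}\big(w(z\pm v)-w(z)\big)\big(\bar g(z\pm v)-\bar g(z)\big)\ge-C|v|^2 .$$
So for one constant $K'$, all the functions $A+w\bar g+K'|\theta|^2$ are convex and uniformly Lipschitz. Their maximum over $\vartheta$ is
$$\psi_{s,a}=Q(s,a;\cdot)+K\bar g+K'|\theta|^2 .$$
Taking $\varphi_s=\max_a\psi_{s,a}$ proves (ii). □

The next lemma replaces a minimum-gap assumption. Its maximal-function estimate is the one familiar from the theory of second derivatives of convex functions (cf. [13]).

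*Lemma 4:* For almost every $\theta$ in a square $I$ of Lemma 3, there is a finite $B(\theta)$ such that, for all $s$, $a$ and $\vartheta\in I$,
$$\Delta(s,a;\vartheta)=0\quad\Longrightarrow\quad\Delta(s,a;\theta)\le B(\theta)\,|s|^{d+2}\,|\vartheta-\theta|^2. \tag{5}$$

*Proof:* Let $D_s(\theta)$ be the supremum of $\delta_v^2\varphi_s(\theta)/|v|^2$ over nonzero axis-parallel $v$ with $\theta\pm v\in I$. On each axis-parallel segment of $I$, the second derivative of $\varphi_s$ is a positive measure $\nu$ of mass at most $C$. Moreover,
$$\delta_v^2\varphi_s(\theta)\le|v|\,\nu([\theta-v,\theta+v]).$$
By Fact 2 and Fubini's theorem, the set $\{D_s>M\}$ has area at most $C/M$. Since $\sum_s|s|^{-d-2}<\infty$, the Borel–Cantelli lemma gives $\sup_sD_s(\theta)/|s|^{d+2}<\infty$ for almost every $\theta$.

Fix such a $\theta$, and write $\vartheta=\theta+v$. Gaps are uniformly bounded, so we may assume $|v|<\operatorname{dist}(\theta,\partial I)/4$. Take a subgradient $p$ of $\varphi_s$ at $\theta$ and put
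$$\chi(x)=\varphi_s(\theta+x)-\varphi_s(\theta)-p\cdot x\ge0 .$$
For axis-parallel $x$ we have $\chi(x)\le\chi(x)+\chi(-x)\le D_s(\theta)|x|^2$. By convexity,
$$\chi(2v)\le\tfrac12\chi(4v_1,0)+\tfrac12\chi(0,4v_2)\le8D_s(\theta)|v|^2 .$$
The gap is nonnegative and vanishes at $\vartheta$, and $\psi_{s,a}$ is convex. Therefore
$$\Delta(s,a;\theta)\le\delta_v^2\Delta(s,a;\vartheta)\le\delta_v^2\varphi_s(\vartheta)=\chi(2v)-2\chi(v)\le8D_s(\theta)|v|^2 .\qquad\square$$

We turn to estimation. A finite set $U$ of types *identifies* $\theta$ if, for some $c>0$,
$$\sum_{u\in U}|q_u(\theta')-q_u(\theta)|\ge c\,|\theta'-\theta|\qquad\text{for all }\theta'\in[0,1]^2 .$$

*Lemma 5:* Let $\lambda\ne0$. Suppose that a set $U$ of types contains a type with odd lag and satisfies one of the following:

(A) $U$ is infinite;

(B) $U$ contains $(0,k)$ and $(1,l)$ with $k\equiv l\pmod 2$;

(C) $U$ contains $(y,k)$ and $(y,l)$ with $k\ne l$ both even.

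Then a finite subset of $U$ identifies $\theta$.

*Proof:* We show that the gradients $\nabla q_u(\theta)$, $u\in U$, span $\mathbb R^2$, and that no $\theta'\ne\theta$ has the same values $q_u$ on $U$. This suffices. Two independent gradients give the required inequality near $\theta$, and compactness supplies finitely many further types for the rest of the square.

Let $\theta'$ have the same values on $U$. At the two corners with $|\lambda'|=1$, every $q_u$ is 0 or 1. Hence $|\lambda'|<1$, and we may use the coordinates $(\omega,\lambda)$. Once $\omega'=\omega$ is known, the odd lag and (1) give $\lambda'=\lambda$.

(A) As the lag grows, $q_u\to\omega$ and $\nabla q_u\to\nabla\omega$. So $\omega'=\omega$, and $\nabla\omega$ lies in the span of the gradients. Since $\partial_\lambda q_u\ne0$, the span is $\mathbb R^2$.

(B) We have $q_{0,k}=\omega(1-\lambda^k)$ and $1-q_{1,l}=(1-\omega)(1-\lambda^l)$. The numbers $\lambda'^k-\lambda^k$ and $\lambda'^l-\lambda^l$ have the same sign. Hence so do $\omega'-\omega$ and $\omega-\omega'$, which forces $\omega'=\omega$. Up to sign, the Jacobian determinant is
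$$(1-\omega)l\lambda^{l-1}(1-\lambda^k)+\omega k\lambda^{k-1}(1-\lambda^l).$$
Its two terms are nonzero and have the same sign.

(C) With $x=|\lambda|$, we have $(y-q_{y,k})/(y-q_{y,l})=(1-x^k)/(1-x^l)$. The logarithmic derivative of this ratio is
$$\frac1x\Big(\frac{l}{x^{-l}-1}-\frac{k}{x^{-k}-1}\Big).$$
It never vanishes on $(0,1)$, because $z/(e^z-1)$ is strictly decreasing. So $|\lambda'|=|\lambda|$, and then $\omega'=\omega$. The span of the gradients contains $\nabla\lambda$, and $\partial_\omega q_u\ne0$. □

*Lemma 6:* Let $\lambda<0$, let (4) hold, and let $\pi$ be greedy at $\theta$ in model $(d,i)$. Let $U$ be the set of types that $\pi$ senses with positive probability when started at $s_*$. Then $U$ satisfies the hypotheses of Lemma 5.

*Proof:* By Lemma 3(i), $s_*$ recurs, so every one of the $d$ arms is sensed infinitely often. By (4), the unpenalized average reward of $\pi$ is $g(\theta)$.

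*Some lag is odd.* Suppose that all lags in $U$ are even. Each arm is then sensed only in slots of one parity, fixed by its lag in $s_*$. So the arms form a nonempty even group and a nonempty odd group. Each group is an instance of our problem with matrix $\mathbf P^2$, whose correlation $\lambda^2$ is positive. Let $g_{\rm e}$ and $g_{\rm o}$ be their optimal average rewards. Then
$$g(\theta)\le\frac{g_{\rm e}+g_{\rm o}}2,\qquad g_{\rm e}\le q_{1,2}=p_{11}^2+(1-p_{11})p_{01}<p_{01}. \tag{6}$$

Now run the myopic policy in each group, with one exception. Suppose that, in an even slot, all arms of the even group were last seen in state 0 and the preceding slot showed a 0. In that case, sense the arm of the preceding slot again. The odd group ignores this extra observation and still earns $g_{\rm o}$.

Let $h$ solve (2) for the even group. In an ordinary even slot, the expected reward plus the expected change in $h$ equals $g_{\rm e}$, by Lemma 1. In an exceptional slot the expected reward is $p_{01}$. Also $h$ does not decrease there, by Lemma 1 and because $q_{0,k+2}\ge q_{0,k}$ for even $k$.

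The myopic policy of the even group prefers arms last seen in state 1. Hence every run of $2d+2$ zeros contains an exceptional slot, and these slots have positive frequency. The new policy thus earns more than $(g_{\rm e}+g_{\rm o})/2$, contradicting (6).

*One of (A), (B), (C) holds.* Suppose that none does. Every observation is followed by another on the same arm, so both values of $y$ occur in $U$. Since (B) fails, one value $z$ has only even lags and $1-z$ has only odd lags. Since (C) fails, $z$ has a single lag $l$. Since (A) fails, lags stay bounded along every outcome string. In particular, an arm seen in state $z$ is next sensed exactly $l$ slots later.

Consider a string of $z$'s with a single $1-z$ in slot $t$, where $t>l$ is so late that every arm has already been sensed. The arms sensed in slots $t-l+1,\dots,t-1$ occupy slots $t+1,\dots,t+l-1$. Every arm other than $a_t$ was last seen in state $z$, in a slot other than $t$, so none of them can be sensed in slot $t+l$. Hence $a_{t+l}=a_t$ and $(1-z,l)\in U$. This is impossible because $l$ is even. □

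For $\lambda\ne0$, we define the *reference model* of $\theta$ and the *reference policy* at $\vartheta$. If $N\le3$ or $\lambda>0$, they are model $(N,0)$ and the myopic policy for $\vartheta$. Otherwise they are the model of Lemma 2 and its policy $\pi_\vartheta$.

*Lemma 7:* Let $\lambda\ne0$. There is a $\kappa>0$ such that the following holds for all $\vartheta$ near $\theta$. After any history in which all arms have been sensed, run the reference policy at $\vartheta$ for an interval $J$ of $m$ slots. Then, with probability at least $1-Ce^{-cm}$,
$$\|Z_J(\theta')-Z_J(\theta)\|\ge\kappa m|\theta'-\theta|\qquad\text{for all }\theta'\in[0,1]^2. \tag{7}$$

*Proof:* If type $u$ is sensed $n_u$ times in $J$, the square of the left side is $\sum_un_u^2\,(q_u(\theta')-q_u(\theta))^2$. We will find $L$, $\eta>0$ and finitely many identifying sets with the following property. For each $\vartheta$ near $\theta$, one of these sets has every type sensed within $L$ slots with probability at least $\eta$, after any history. The Azuma–Hoeffding inequality on blocks of $L$ slots then gives $n_u\ge cm$ throughout that set, with the stated probability, and (7) follows.

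In the myopic case, the policy is the same for all $\vartheta$ near $\theta$, and we use the list rules of Section II-B.

- If $\lambda>0$, the outcome 1 is followed by type $(1,1)$. The string $0\,1^{k-N}0^{N-1}$ is followed by type $(0,k)$, for each $k\ge N$.
- If $\lambda<0$, the outcome 0 is followed by type $(0,1)$. The string $1\,0^{k-2}1$ is followed by type $(1,k)$, for each even $k$.

By Lemma 5(A), finitely many of these types identify $\theta$.

In the other case, give the deterministic stationary policies the product topology, in which they form a compact space. Let $\pi$ be greedy at $\theta$. By Lemmas 5 and 6, finitely many finite outcome strings lead from $s_*$ to all the types of an identifying set. These strings involve finitely many states, so they work for all policies in a neighborhood of $\pi$.

Finitely many such neighborhoods cover the closed set of policies greedy at $\theta$. By Lemma 3(ii), every limit point of $\pi_\vartheta$ as $\vartheta\to\theta$ is greedy at $\theta$. So the cover contains $\pi_\vartheta$ for all $\vartheta$ near $\theta$. Finally, by Lemma 3(i), $s_*$ is reached in bounded time with probability at least $1/2$. □

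We can now prove the main theorem.

*Proof of Theorem 1:* If $\lambda=0$, all policies have the same expected reward from slot 2 on, and the regret is at most 1. Assume $\lambda\ne0$, and let $(d,i)$, $h$ and $\Delta$ refer to the reference model. Call a sequence of events $E_j$ *negligible* if $\sum_j8^j\,\mathbb P(E_j)<\infty$.

*Step 1: rough accuracy.* By Fact 1, the events $\{\|Z_{J_{j-1}}(\theta)\|>3^j\}$ are negligible. Outside them, an accepted estimate lies within $2^{-j}$ of $\theta$.

In a probe, each outcome has conditional probability bounded below. Outside negligible events, both types of lag 1 are therefore sensed at least $c4^j$ times, and $\|Z(\theta)\|\le3^j$. The minimizer then satisfies $|\vartheta_j-\theta|\le C(3/4)^j$. So the events $\{|\vartheta_j-\theta|>j^{-2}\}$ are negligible.

For large $j$, the bound $|\vartheta_j-\theta|\le j^{-2}$ makes CER select the reference policy at $\vartheta_j$. This is immediate in the myopic case. In the other case, the finitely many gains $g$, $g_{d',0}$, $g_{d,i}$ and $g_{d,i+1}$ move by $\mathcal O(j^{-2})$. Those equal to $g$ at $\theta$ pass the test in step 5, and the others fail it. By monotonicity, all indices beyond $i+1$ fail too.

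*Step 2: sharp accuracy.* Let $G_j$ be the event that $\|Z_{J_{j-1}}(\theta)\|\le3^j$ and that (7) holds for $J_{j-1}$. By Step 1 and Lemma 7, the complements of the $G_j$ are negligible.

On $G_j$, every $\vartheta$ with $\|Z_{J_{j-1}}(\vartheta)\|\le3^j$ lies within $C(3/8)^j$ of $\theta$, and the minimizer is one of them. So there is a $j_0$ such that, on $G_j$ with $j\ge j_0$, the estimate is accepted, no probe occurs, and the reference policy is used. By (7) and minimality,
$$\kappa8^{j-1}|\vartheta_j-\theta|\le2\|Z_{J_{j-1}}(\theta)\| .$$
Fact 1 now gives
$$\mathbb P\big(G_j\cap\{|\vartheta_j-\theta|\ge x\}\big)\le2e^{-c8^jx^2},\qquad \mathbb E\big[\mathbb I_{G_j}|\vartheta_j-\theta|\big]\le C8^{-j/2}. \tag{8}$$

*Step 3: decomposition.* After initialization, let $s_t\in\mathcal S_d$ list the types of the first $d$ arms. The quantity
$$g(\theta)+h_\theta(s_t)-\mathbb E\big[Y_t+h_\theta(s_{t+1})\mid\text{past}\big]$$
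is always at most $C$. When $a_t\le d$ it is at most $\Delta(s_t,a_t;\theta)$, because $g_{d,i}(\theta)=g(\theta)$ and penalties are nonnegative. Sum over $t$ and use (3). Epochs with $j<j_0$, and epochs in which $G_j$ fails, contribute a constant in total. Hence
$$r(\theta,n)\le C+\sum_{j\ge j_0:\ 8^{j-1}\le n}\Gamma_j,\qquad \Gamma_j=\mathbb E\Big[\mathbb I_{G_j}\sum_{t\in J_j}\Delta(s_t,a_t;\theta)\Big]. \tag{9}$$
In the myopic case $\Gamma_j=0$ by Lemma 1. This proves (a), and it also proves (b) and (c) in that case.

*Step 4: the case $N\ge4$, $\lambda<0$.* For each model, cover $\{g_{d,i}>g_{d,i+1}\}$ by countably many squares from Lemma 3. By (4), $\theta$ lies in one such square $I$ for its reference model. Enlarge $j_0$ so that $\vartheta_j\in I$ on $G_j$. By Lemma 3(ii),
$$\Delta(s,\pi_\vartheta(s);\theta)\le C|\vartheta-\theta|\qquad\text{for all }s\text{ and all }\vartheta\in I. \tag{10}$$

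Condition on the history before $J_j$, which determines $G_j$ and $\vartheta_j$, and suppose that $G_j$ holds. By Lemma 3(i), the expected number of slots before the first visit to $s_*$ is at most $C$. By (8) and (10), these slots contribute at most $C8^{-j/2}$ to $\Gamma_j$.

Lags grow by at most one per slot. After the first visit, being in state $s$ therefore requires that the latest visit to $s_*$ was at least $|s|-|s_*|$ slots ago. By Lemma 3(i), this has probability at most $Ce^{-c|s|}$ in any given slot. Thus
$$\Gamma_j\le C8^{-j/2}+C8^j\sum_se^{-c|s|}\,b_j(s),\qquad b_j(s)=\mathbb E\big[\mathbb I_{G_j}\Delta(s,\pi_{\vartheta_j}(s);\theta)\big]. \tag{11}$$

To prove (c), note that $8^{j/2}b_j(s)\le C$ by (8) and (10). By (10), an action with gap $\Delta>0$ is chosen only if $|\vartheta_j-\theta|\ge\Delta/C$. So (8) gives $8^{j/2}b_j(s)\to0$ for each fixed $s$. Dominated convergence in (11) yields $\Gamma_j=o(8^{j/2})$, and (9) gives (c).

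To prove (b), discard the null sets of Lemma 4 for all the countably many squares. For any remaining $\theta$, consider a pair $(s,a)$ with gap $\Delta>0$. By (5), $\pi_{\vartheta_j}(s)=a$ forces $|\vartheta_j-\theta|^2\ge\Delta/(B(\theta)|s|^{d+2})$. Use (8) and the inequality $\sum_j8^je^{-8^jx}\le C/x$ to obtain
$$\sum_{j\ge j_0}8^j\,\Delta\;\mathbb P\big(G_j\cap\{\pi_{\vartheta_j}(s)=a\}\big)\le C\,B(\theta)\,|s|^{d+2}.$$
The right side does not depend on the size of the gap. Summing over $a$ and $s$ in (11) gives
$$\sum_{j\ge j_0}\Gamma_j\le C+C\,B(\theta)\sum_{k\ge1}(2k)^d\,k^{d+2}e^{-ck}<\infty .$$
With (9), this proves (b). □

*Remark 2:* Like the theorem of [1], Theorem 1 concerns a fixed matrix. Its constants depend on $\theta$ and $N$, and we have not made them explicit. Part (c) is therefore consistent with worst-case lower bounds of order $\sqrt n$.

## V. Lower Bounds

This section proves Proposition 2 and then shows in what sense logarithmic regret is unavoidable. The first proof uses the ordered-state chain of [2]. It was suggested by the nearly periodic four-channel example of [3].

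*Proof of Proposition 2:* Take $\theta=(1-\varepsilon,\varepsilon)$ with $\varepsilon$ small. Let $X_t\in\{0,1\}^N$ be the hidden states in list order. Under the list rule, $X_t$ is a Markov chain with positive transition probabilities, and the reward is its first coordinate. Let $W$ solve its Poisson equation. Say that an arm *slips* if it keeps its state from one slot to the next. Slips are independent and have probability $\varepsilon$.

Without slips, an observed 0 is followed by a 1 on the same arm, and this pair rotates the list by one place. Once the head is 1 and the tail is 0, no further 0 is observed. So if the arm states are not all equal, a stretch without slips shows at most $N-1$ zeros.

Let $x'$ be a permutation of $x$. Run the two corresponding lists on the same arms. The two ordered chains meet as soon as all arms have the same state. From any configuration, at most $N$ suitable single slips achieve this. The expected number of slots with slips before the meeting is therefore bounded uniformly in small $\varepsilon$. Hence $|W(x)-W(x')|\le C$, uniformly in $\varepsilon$.

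Without slips, the chains started at $(0,1,1,\dots,1)$ and $(1,0,1,\dots,1)$ are both at $(1,0,\dots,0)$ after $2N-3$ slots. By then they have shown 1 and $N-2$ zeros, respectively. A slip in this period has probability $\mathcal O(\varepsilon)$, and it leaves the two states permutations of each other. So
$$W(0,1,1,\dots,1)-W(1,0,1,\dots,1)=N-3+\mathcal O(\varepsilon).$$

After the outcomes $(01)^{N-1}0$, whatever the earlier order, the list has types $(0,1),(1,2),(1,4),\dots,(1,2N-2)$. All these beliefs are $1-\mathcal O(\varepsilon)$. Exchanging the first two entries of the list changes the conditional expectation of $W(X_t)$ by
$$(q_{0,1}-q_{1,2})\big(N-3+\mathcal O(\varepsilon)\big).$$
This is positive for a fixed small $\varepsilon$, and by continuity the change stays positive for all nearby $\theta$.

Cut time into blocks of $2N-1$ slots, follow the list rule, and make the exchange after each block that shows this string. By the Poisson equation, the expected total reward exceeds the myopic one by a positive constant times the expected number of exchanges, up to a bounded term. Exchanges have positive frequency, which proves the claim. □

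The next result is a standard two-point argument. It parallels the logarithmic Bayes risk in [9].

*Theorem 2:* Every policy that does not know $\theta$ satisfies $\int_{[1/4,3/4]^2}r(\theta,n)\,d\theta\ge c\ln n-C$.

*Proof:* Let $\theta^\pm$ have the same $\omega\in[0.4,0.6]$ and $\lambda=\pm x$, where $0<x\le0.01$. Put $\xi_t=\mathbb I\{a_t=a_{t-1}\}(Y_{t-1}-\omega)$, which ranges over an interval of length 1. For $t\ge3$, an arm not sensed in slot $t-1$ has belief within $x^2$ of $\omega$. Hence
$$\big|\mathbb E_\pm Y_t-\omega\mp x\,\mathbb E_\pm\xi_t\big|\le x^2 .$$
A model-aware user can repeat an arm exactly after a 1 under $\theta^+$, and exactly after a 0 under $\theta^-$. This earns at least $\omega+0.24x-2x^2$ in each such slot.

For a learning policy, the Kullback–Leibler divergence between the two laws grows by at most $20x^2$ per slot. Up to time $m=\lfloor1/(1000x^2)\rfloor$, Pinsker's inequality then gives $\mathbb E_+\xi_t-\mathbb E_-\xi_t\le0.1$. Therefore
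$$r(\theta^+,m)+r(\theta^-,m)\ge(m-2)(0.38x-6x^2)-4\ge c/x-C .$$
By (3) and the bound preceding it, $r(\theta,n)\ge r(\theta,m)-C$ for $n\ge m$. Integrate over $\omega$ and over $x\in[n^{-1/2},0.01]$. The change of variables has Jacobian $1-\lambda\ge0.99$, and regret is nonnegative elsewhere. □

## VI. Conclusion

For homogeneous two-state channels, optimal sensing supplies enough information to estimate the transition matrix, so forced exploration can stop. This gives bounded regret wherever the logarithmic bound of [1] applies. For any number of channels it also gives bounded regret against the true optimum at almost every matrix, including matrices at which the myopic policy has linear regret.

We have not proved bounded regret at every matrix. For $N\ge4$ and $p_{11}<p_{01}$ there remains a null set, possibly empty, on which we prove only $o(\sqrt n)$. Removing this set and finding an efficient planner for that case are open problems.
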